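# A Square-Root Law for Edge Probing in Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive influence maximization selects seed users while observing a random diffusion. Its known guarantees concern feedback produced by the cascade itself. Tong and Wang proposed feedback that is independent of the diffusion, and in particular the problem in which a limited number of edges may be probed anywhere in the network. We determine what such feedback is worth in the Independent Cascade model. With $n$ nodes and $k$ seeds, the largest factor by which $b$ adaptive probes increase the optimal influence is
$$1+\min\{\sqrt{b/k},\ (n/k)^{1/3}\},$$
up to a factor $O(\log^{2/3}n)$. This holds whether or not the cascades are also observed for free. It yields an explicit guarantee for the greedy policy under general feedback models, which no polynomial-time policy improves by more than a logarithmic factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is an exchange lemma showing that, for monotone functions, bounded martingale increments in one query order imply sub-Gaussian bounds in every query order.

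## 1 Introduction

A message in a social network starts from a few seed users and spreads at random along the edges. Influence maximization (IM) asks for $k$ seeds that reach as many users as possible in expectation [2]. In adaptive influence maximization (AIM), each seed may depend on the observations made so far [3]. Observations are costly, so a planner needs to know how much they can improve a campaign and how much a simple policy can lose.

**Model and Problem Formulation.** We use the Independent Cascade (IC) model. Each edge is live independently with a known probability, and the seeds activate all nodes that they reach through live edges. Under Full Adoption feedback, the planner sees the entire cascade of each seed before choosing the next.

**General Feedback Model.** Tong and Wang [1] analyzed the model in which one seed is placed every $d$ rounds. They then proposed a much wider class of models, where observations need not come from the diffusion. One example is their *Flexible Observation* problem, in which the planner probes at most $b$ edges of its choice and selects $k$ seeds. Feedback from a cascade only helps the planner avoid users who are already covered. Probes can reveal a large cascade before any seed is spent on it.

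**The State-of-the-art.** Under Full Adoption feedback, the greedy policy is a $(1-1/\mathrm e)$-approximation [3], and adaptivity gains a factor of at most $O(\log n/\log\log n)$ [7]. These proofs use the fact that the edges among inactive nodes keep their prior distribution, which fails once edges are probed. The guarantee $1-\mathrm e^{-1/\alpha}$ of [1], with $\alpha$ the regret ratio, also concerns feedback from the cascade. For probing, we know of no earlier bound better than the elementary factors $1+b/k$ and $n/k$.

**This Paper.** Our results are as follows.

- Any $b$ adaptive probes increase the optimal influence by a factor of $O(1+\sqrt{(b/k)\log n})$.
- Greedy with Full Adoption feedback and no probes earns a $1-\mathrm e^{-1/\alpha}$ fraction of the best policy that has this feedback and $b$ probes, for the explicit value $\alpha=1+\sqrt{b\ln(4n)/(2k)}$.
- The gain saturates. Even the states of all edges are worth only a factor of $O((n\log^2n/k)^{1/3})$.
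- These bounds are tight up to logarithmic factors for all $n$, $k$ and $b$. The dependence of the first bound on $n$ cannot be removed.
- When the feedback model is part of the input, the resulting guarantee for greedy is optimal among polynomial-time policies up to a logarithmic factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- We prove a maximal inequality for adaptive queries to arbitrary monotone functions.

**Road Map.** Sec. 2 reviews earlier work, and Sec. 3 gives the definitions. Sec. 4 proves the upper bounds and Sec. 5 the lower bounds. Secs. 6 and 7 give open problems and conclusions. Routine proofs are collected in the supplementary material.

## 2 Related Work

Golovin and Krause [3] introduced adaptive submodularity and the Full Adoption and Myopic feedback models. Peng and Chen [4] proved that the Myopic adaptivity gap is at most 4. For Full Adoption feedback, Chen and Peng [5] gave constant bounds on special graphs. D'Angelo, Poddar and Vinci [6] proved the general bound $\lceil n^{1/3}\rceil$, which de Azevedo and Hennebelle [7] improved to $O(\log n/\log\log n)$. We use the depletion lemma of [7] to pass from single seeds to seed sets. Partial observation of cascades is studied in [1] and [9]. Our comparison of greedy with the non-adaptive optimum is the argument of Chen, Peng, Schoenebeck and Tao [8].

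Queries play other roles in nearby problems. Eckles et al. [10] use them to learn an unknown network, whereas our network is known and the probes reveal the actual cascade. Work on stochastic probing, such as [11], compares adaptive with non-adaptive probing, whereas we compare probing with not probing. Our saturation bound uses the reverse sampling of Borgs et al. [12].

Square-root bounds for decision trees go back to O'Donnell and Servedio [13]. Dewan and Muirhead [15] derive such bounds from the relative entropy of an exploration, and Lemma 2 below is a computation of that kind. Those bounds concern events determined by the queries, while influence also depends on the edges left unprobed. The OSSS inequality [14] applies in that situation but gives a bound linear in the number of queries. The new step here is Lemma 3, which uses the Snell envelope from optimal stopping. Our lower bound uses critical branching, the source of the exponent $1/3$ in critical random graphs [17] and in the layered construction of Benjamini, Schramm and Wilson [16].

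## 3 Preliminaries

Throughout, $n\ge2$, $1\le k\le n$, and $\ell:=\ln(4n)>2$. We write $S+v$ for $S\cup\{v\}$.

### 3.1 IC Model and Realizations

**Definition 1 (IC Model).** An instance is a directed graph $G=(V,E)$ on $n$ nodes. Each edge $e$ is independently *live* with probability $p_e\in(0,1]$ and *dead* with probability $q_e:=1-p_e$. We write $R(S)$ for the set of nodes reachable from $S$ through live edges, including $S$.

**Definition 2 (Realization).** A realization $\phi$ assigns states to some edges, and the other edges are *unknown*. The empty realization is $\phi_\emptyset$. We write $\phi\prec\phi'$ if $\phi'$ extends or equals $\phi$. For an unknown edge $e$, the realizations $\phi_e^1$ and $\phi_e^0$ add $e$ as live and as dead. The expectation $\mathbb E[\,\cdot\mid\phi]$ fixes the known edges and samples the unknown ones.

**Definition 3 (Influence).** Let $\sigma(S\mid\phi):=\mathbb E[|R(S)|\mid\phi]$ and $\sigma(S):=\sigma(S\mid\phi_\emptyset)$. Let $\chi(G):=\max_v\sigma(\{v\})$, with $\chi=0$ for a graph without nodes.

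### 3.2 Seeding and Probing Process

**Definition 4 (Policy).** A $(k,b)$-policy performs at most $k$ seeding-steps and at most $b$ probing-steps, in any order. Each step may depend on earlier observations and on private coins.

- A **seeding-step** adds one node to the seed set $S$.
- A **probing-step** reveals the state of one unknown edge, anywhere in $G$.

With *Full Adoption feedback*, each seeding-step also reveals, at no charge, every edge whose tail is in $R(S)$. The *value* of the policy is $\mathbb E|R(S)|$ for the final $S$.

**Definition 5 (Benchmarks).** We compare the following four quantities, each at most the next.

| Symbol | Meaning |
|---|---|
| $\mathrm{OPT}(k)$ | largest $\sigma(S)$ over sets of at most $k$ nodes |
| $\mathrm{OPT}_{\rm pr}(k,b)$ | best value of a $(k,b)$-policy that sees only its probes |
| $\mathrm{OPT}_{\rm fa}(k,b)$ | best value of a $(k,b)$-policy with Full Adoption feedback |
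| $\mathrm{OPT}_{\rm cl}(k)$ | clairvoyant value $\mathbb E\max_{\lvert S\rvert\le k}\lvert R(S)\rvert$ |

**Definition 6 (Probe Weight).** The probe weight of a policy is $m:=\mathbb E\sum_{e\text{ probed}}p_eq_e$.

**Remark 1.** A $(k,b)$-policy has $m\le b/4$. Moreover, $m\le\mathbb E\sum_{e\text{ probed}}p_e$, which is the expected number of probes that return *live*.

**Definition 7 (General Feedback Model).** A feedback model has *$b$ outside observations* if its messages can be produced by a party that sees the seeds placed so far and their Full Adoption feedback, makes at most $b$ probes in total, and tosses private coins. Under any feedback model, the *greedy policy* always seeds a node of largest conditional expected marginal gain.

### 3.3 Discussions

Under a model with $b$ outside observations, every policy has value at most $\mathrm{OPT}_{\rm fa}(k,b)$. The Myopic model and the $d$-round and Limited Observation models of [1] have $b=0$. Under any feedback at all, the value is at most $\mathrm{OPT}_{\rm cl}(k)$.

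A uniformly random $k$-subset of $S$ reaches each node of $R(S)$ with probability at least $k/|S|$. Hence
$$\sigma(S)\le\frac{|S|}{k}\,\mathrm{OPT}(k)\qquad\text{whenever }|S|\ge k.\tag{1}$$
This gives the elementary bound on the value of probing.

**Lemma 1.** $\mathrm{OPT}_{\rm pr}(k,b)\le(1+b/k)\,\mathrm{OPT}(k)$.

*Proof.* Condition on the coins and the probe results. Let $S'$ consist of the seeds and the heads of the live probed edges. Every active node is reached from $S'$ through unprobed edges, and these keep their prior distribution. The conditional value is therefore at most $\sigma(S')$, and $|S'|\le k+b$. ∎

## 4 Probing Problem and Greedy Strategy

### 4.1 Problem Statement

**Problem 1 (Value of Probing).** Given $n$, $k$ and $b$, find the largest possible values of $\mathrm{OPT}_{\rm pr}(k,b)/\mathrm{OPT}(k)$ and $\mathrm{OPT}_{\rm fa}(k,b)/\mathrm{OPT}_{\rm fa}(k,0)$.

If edges are revealed in the order in which a cascade meets them, each one changes the conditional influence by at most $\chi(G)$. Azuma's inequality then gives a square-root bound. A probing policy need not follow that order. It can first find a node with a large cascade and then probe the edges into that node, each of which is now worth far more than $\chi(G)$. We therefore need a way to exchange the two orders.

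### 4.2 Thinned Envelope

Fix $t>0$ and define the *thinned* probabilities
$$\tilde p_e:=p_e\exp(-q_et),\qquad \tilde q_e:=1-\tilde p_e .$$
Passing from $p_e$ to $\tilde p_e$ has a cost of second order in $t$.

**Lemma 2.** For every edge $e$ and all reals $x_1,x_0$,
$$\exp\!\big(p_ex_1+q_ex_0-p_eq_et^2/2\big)\le\tilde p_e\exp(x_1)+\tilde q_e\exp(x_0).$$

*Proof.* See the supplementary material. ∎

**Definition 8 (Thinned Envelope).** A function $w$ on realizations is *superharmonic* at $\phi$ if $w(\phi)\ge\tilde p_ew(\phi_e^1)+\tilde q_ew(\phi_e^0)$ for every unknown $e$. For a real function $g$ on realizations, its envelope $u=U[g]$ is defined by recursion on the number of unknown edges:
$$u(\phi)=\max\Big\{\exp g(\phi),\ \max_{e\text{ unknown}}\big[\tilde p_eu(\phi_e^1)+\tilde q_eu(\phi_e^0)\big]\Big\}.\tag{2}$$

**Remark 2.** The function $u$ is superharmonic and $u\ge\exp g$. It is also minimal: if $w$ is superharmonic and at least $\exp g$ at every $\phi'\succ\phi$, then induction in (2) gives $u(\phi)\le w(\phi)$.

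**Definition 9 (Regular Function).** We call $g$ *regular* if, for every $\phi$ and every unknown $e$,
$$g(\phi_e^0)\le g(\phi_e^1)\qquad\text{and}\qquad g(\phi)\le p_eg(\phi_e^1)+q_eg(\phi_e^0).$$

The envelope optimizes over all probing orders. The next lemma bounds it by revealing first an edge of *our* choice.

**Lemma 3 (Exchange).** Let $g$ be regular, let $u=U[g]$, and let $e$ be unknown in $\phi$. Suppose that $u(\phi_e^1)\le\exp(a_1)$ and $u(\phi_e^0)\le\exp(a_0)$, where $0\le a_1-a_0\le t$. Then
$$u(\phi)\le\exp(p_ea_1+q_ea_0).$$

*Proof.* Write $p=p_e$, $q=q_e$ and $\delta=a_1-a_0$. Put
$$\gamma_1:=p\exp(-q\delta),\qquad\gamma_0:=q\exp(p\delta).$$
Since $px_1+qx_0=p(x_1-q\delta)+q(x_0+p\delta)$, convexity gives
$$\exp(px_1+qx_0)\le\gamma_1\exp(x_1)+\gamma_0\exp(x_0)\quad\text{for all }x_1,x_0.\tag{3}$$
Taking $x_1=x_0=0$ shows that $\gamma_1+\gamma_0\ge1$. Since $\delta\le t$, we also have $\gamma_1\ge\tilde p_e$.

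For a realization $\psi$ in which $e$ is unknown, put $u_j(\psi):=u(\psi_e^j)$. The realizations $\psi_e^1$ and $\psi_e^0$ have the same unknown edges. Induction in (2) and the first condition of regularity therefore give $u_1\ge u_0$. We claim that
$$u(\psi)\le\gamma_1u_1(\psi)+\gamma_0u_0(\psi).\tag{4}$$
We use induction on the number of unknown edges and bound each term of (2).

*The stopping term.* By the second condition of regularity and (3),
$$\exp g(\psi)\le\gamma_1\exp g(\psi_e^1)+\gamma_0\exp g(\psi_e^0)\le\gamma_1u_1(\psi)+\gamma_0u_0(\psi).$$

*The term of an edge $f\ne e$.* By the induction hypothesis and superharmonicity, this term is at most
$$\sum_{j=0,1}\gamma_j\big[\tilde p_fu_j(\psi_f^1)+\tilde q_fu_j(\psi_f^0)\big]\le\sum_{j=0,1}\gamma_ju_j(\psi).$$

*The term of $e$.* Since $u_1\ge u_0>0$, at $\psi$ this term is
$$u_0+\tilde p_e(u_1-u_0)\le(\gamma_1+\gamma_0)u_0+\gamma_1(u_1-u_0)=\gamma_1u_1+\gamma_0u_0 .$$

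This proves (4). At $\psi=\phi$ it gives $u(\phi)\le\gamma_1\exp(a_1)+\gamma_0\exp(a_0)$. The right side equals $\exp(pa_1+qa_0)$, because $a_1-q\delta=a_0+p\delta=pa_1+qa_0$. ∎

### 4.3 Main Result

**Theorem 1 (Square-root law).** Let $\alpha:=1+\sqrt{b\ell/(2k)}$. Let $F_g$ be the value of the greedy policy with $k$ seeds, Full Adoption feedback and no probes. In every IC instance:

(a) $F_g\ge(1-\mathrm e^{-1/\alpha})\,\mathrm{OPT}_{\rm fa}(k,b)$.

(b) $\mathrm{OPT}_{\rm fa}(k,b)\le(\log_2n+3+2\alpha)\,\mathrm{OPT}(k)$.

(c) $\mathrm{OPT}_{\rm pr}(k,b)\le\big(1+4\sqrt{b\ell/k}\big)\,\mathrm{OPT}(k)$.

**Theorem 2 (Saturation).** In every IC instance, $\mathrm{OPT}_{\rm cl}(k)\le11\,(n\ell^2/k)^{1/3}\,\mathrm{OPT}(k)$.

Define
$$\rho:=1+\min\{\sqrt{b/k},\ (n/k)^{1/3}\}.$$
The two theorems bound both ratios of Problem 1 by $O(\rho\log^{2/3}n)$. Theorem 4 will show that both can be $\Omega(\rho)$.

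**Corollary 1.** Under every feedback model with $b$ outside observations, the greedy policy is within a factor $O(\rho\log n)$ of the best policy. Under arbitrary feedback, it is within a factor $O((n\log^2n/k)^{1/3})$.

*Proof.* Under any feedback, greedy has value at least $(1-1/\mathrm e)\mathrm{OPT}(k)$, as shown in the supplementary material. Apply Theorems 1(b) and 2. ∎

**Remark 3.** For $b=0$, part (a) is the theorem of [3], and part (b) is a weaker form of the bound in [7]. Since $\mathrm{OPT}(k)$ has a polynomial-time constant approximation [2], part (c) gives a polynomial-time $O(1+\sqrt{(b/k)\log n})$-approximation for Flexible Observation.

### 4.4 Proof of Theorem 1

The core of the proof is a bound in terms of $\chi$.

**Lemma 4.** Let $G$ have at most $n$ nodes and $\chi(G)\le\lambda$. Every policy with Full Adoption feedback, at most $k$ seeds and probe weight $m$ has value at most
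$$\lambda\big(k+\sqrt{2mk\ell}\,\big).$$
In particular, $\mathrm{OPT}_{\rm fa}(k,b)\le k\alpha\,\chi(G)$.

We prove it by replacing the budgets with prices. We may assume $\lambda>0$. Fix $\theta>0$ and set
$$t:=\theta\lambda,\qquad\Lambda:=\lambda+\frac{\ln(2n)}{\theta},\qquad\kappa:=\frac{\theta\lambda^2}{2}.$$

**Definition 10 (Priced Process).** A status is a pair $(S,\phi)$. Let $A(S,\phi)$ be the set of nodes reachable from $S$ through edges known to be live. A seed costs $\Lambda$. Revealing an unknown edge $e$ costs $c_e(S,\phi)$, which is $0$ if the tail of $e$ is in $A(S,\phi)$ and $\kappa p_eq_e$ otherwise. Stopping pays $\sigma(S\mid\phi)$. The optimal expected net payoff satisfies
$$
\begin{aligned}
W(S,\phi)=\max\Big\{&\sigma(S\mid\phi),\quad\max_{v\notin S}\big[W(S+v,\phi)-\Lambda\big],\\
&\max_{e\text{ unknown}}\big[p_eW(S,\phi_e^1)+q_eW(S,\phi_e^0)-c_e(S,\phi)\big]\Big\}.
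\end{aligned}\tag{5}
$$
The *height* of a status is $|V\setminus S|$ plus the number of unknown edges. Seeding and revealing each reduce it by one.

**Lemma 5.** For every $S$, the function $W(S,\cdot)$ is regular.

*Proof.* A live edge never hurts, and neither does free information. The supplementary material gives the induction. ∎

Let $u_S:=U[\theta W(S,\cdot)]$. Call a status *clean* if every known edge has its tail in $A(S,\phi)$.

**Lemma 6.** Every clean status satisfies $u_S(\phi)\le2\exp\big(\theta\sigma(S\mid\phi)\big)$.

*Proof.* We use induction on the height. Write $A=A(S,\phi)$.

*Case 1: some unknown edge $e=(x,z)$ has $x\in A$.* The statuses $(S,\phi_e^1)$ and $(S,\phi_e^0)$ are clean. Let $\sigma_j:=\sigma(S\mid\phi_e^j)$, so that $\sigma(S\mid\phi)=p_e\sigma_1+q_e\sigma_0$.

We claim that $0\le\sigma_1-\sigma_0\le\lambda$. Sample the other unknown edges, and let $R_0\supseteq A$ be the set reached when $e$ is dead. A node gained by making $e$ live is reached from $z$ by a live path that avoids $R_0$. By cleanness, this path uses only unknown edges other than $e$. The expected number of such nodes is at most $\sigma(\{z\})\le\lambda$, which proves the claim.

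Lemma 3 now applies with $a_j=\ln2+\theta\sigma_j$, by Lemma 5 and the induction hypothesis. It gives the required bound.

*Case 2: all edges with tails in $A$ are known.* No live edge leaves $A$. Thus, for every $\phi'\succ\phi$, we have $\sigma(S\mid\phi')=|A|$, and every unknown edge $e$ costs $\kappa p_eq_e$. On these realizations define
$$w(\phi'):=\exp(\theta|A|)+\exp(-\theta\Lambda)\sum_{v\notin S}u_{S+v}(\phi').$$
This function is superharmonic. We show that $\exp(\theta W(S,\phi'))\le w(\phi')$ by induction on the number of unknown edges of $\phi'$.

If stopping or seeding attains the maximum in (5), one summand of $w$ gives the bound. Suppose that revealing $e$ attains it. Since $\theta\kappa=t^2/2$, Lemma 2 and this inner induction give
$$\exp(\theta W(S,\phi'))\le\tilde p_e\,w\big((\phi')_e^1\big)+\tilde q_e\,w\big((\phi')_e^0\big)\le w(\phi').$$
By Remark 2, it follows that $u_S(\phi)\le w(\phi)$.

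Each status $(S+v,\phi)$ is clean. A live path from $v$ to a node outside $A$ avoids $A$, so it uses only unknown edges. Hence $\sigma(S+v\mid\phi)\le|A|+\lambda$. The induction hypothesis on the height now gives
$$w(\phi)\le\exp(\theta|A|)\big(1+2n\exp(\theta\lambda-\theta\Lambda)\big)=2\exp(\theta|A|).\qquad∎$$

*Proof of Lemma 4.* The initial status is clean, so Lemma 6 gives $W(\emptyset,\phi_\emptyset)\le(\ln2)/\theta$. A policy with Full Adoption feedback is a way of playing the priced process, in which each cascade is revealed by moves of cost zero. Its value is therefore at most
$$k\Lambda+\kappa m+\frac{\ln2}{\theta}\le k\lambda+\frac{k\ell}{\theta}+\frac{\theta\lambda^2m}{2}.$$
Take the infimum over $\theta>0$. The last statement follows from $m\le b/4$. ∎

It remains to make $\chi$ small by removing cascades. An *auxiliary process* places any number of seeds, with Full Adoption feedback and no probes. Let $A$ be its final active set and let $H=G-A$ be the residual instance. An index $H$ means that a quantity is computed in $H$.

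**Lemma 7.** Every auxiliary process satisfies
$$\mathrm{OPT}_{\rm fa}(k,b)\le\mathbb E|A|+\mathbb E\,\mathrm{OPT}^H_{\rm fa}(k,b),\qquad \mathrm{OPT}_{\rm cl}(k)\le\mathbb E|A|+\mathbb E\,\mathrm{OPT}^H_{\rm cl}(k).$$

**Lemma 8 (Depletion, de Azevedo and Hennebelle [7, Sec. 3]).** There is an auxiliary process with $\mathbb E|A|\le(\log_2n+3)\,\mathrm{OPT}(k)$ that always ends with $\chi(H)\le2\,\mathrm{OPT}(k)/k$.

Both lemmas are proved in the supplementary material.

*Proof of Theorem 1.* (a) Let $F_j$ be the value of greedy after $j$ seeds, and let $H_j$ be its residual instance. Then $F_{j+1}-F_j=\mathbb E\chi(H_j)$. Lemmas 7 and 4 give
$$\mathrm{OPT}_{\rm fa}(k,b)\le F_j+k\alpha\,(F_{j+1}-F_j).$$
Each step thus multiplies the deficit $\mathrm{OPT}_{\rm fa}(k,b)-F_j$ by at most $1-1/(k\alpha)$. After $k$ steps, the deficit is at most $\mathrm e^{-1/\alpha}\,\mathrm{OPT}_{\rm fa}(k,b)$.

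(b) Apply Lemmas 7 and 4 to the process of Lemma 8.

(c) Let $y=\sqrt{b\ell/k}$. If $b/k\le\ell$, then $b/k\le y$ and Lemma 1 suffices. Otherwise $y>\ell>2$, and the factor in (b) equals
$$\ell/\ln2+3+\sqrt2\,y\le1.45y+(1+y)+1.42y\le1+4y.\qquad∎$$

### 4.5 RR-sets and the Proof of Theorem 2

A clairvoyant can be imitated by probing reverse reachable sets (RR-sets) [12] in the actual realization. This may take many probes, but few of them return *live*. By Remark 1, only those count in Lemma 4.

Let $\beta:=(n\ell^2/k)^{1/3}$. If $n/k\le\ell$, then $n/k\le\beta$, and so $\mathrm{OPT}_{\rm cl}(k)\le n\le\beta k\le\beta\,\mathrm{OPT}(k)$. We may therefore assume $n/k>\ell$, which gives $\beta>\ell>2$.

Fix a nonempty residual instance $H$ from Lemma 8, and put
$$\lambda:=\frac{2\,\mathrm{OPT}(k)}{k},\qquad\eta:=\frac{\ell}{\beta\lambda}\le1.$$
Consider the following policy on $H$.

- **Step 1.** Form a set $Z$ by including each node independently with probability $\eta$.
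- **Step 2.** For each $z\in Z$, find $K(z):=\{v:z\in R_H(\{v\})\}$. Start with $K=\{z\}$. While some edge entering $K$ from outside is not known to be dead, probe it if it is unknown, and add its tail to $K$ if it is live.
- **Step 3.** Seed a set $\hat S$ of $\min\{k,|V(H)|\}$ nodes that maximizes $|R_H(\hat S)\cap Z|$. Step 2 determines this quantity for every seed set.

Each live probe adds a node to some $K(z)$. Hence the probe weight satisfies
$$m\le\eta\sum_z\mathbb E|K(z)|=\eta\sum_v\sigma_H(\{v\})\le\eta n\lambda=\frac{n\ell}{\beta}.$$
By Lemma 4,
$$\mathbb E|R_H(\hat S)|\le k\lambda\,(1+\sqrt2\,\beta).\tag{6}$$

Now fix the states of all edges. For each $S$, the variable $|R_H(S)\cap Z|$ is binomial, so
$$\mathbb E_Z\exp\big(|R_H(S)\cap Z|-(\mathrm e-1)\eta|R_H(S)|\big)\le1.$$
Step 3 has at most $n^k$ candidate sets. By Jensen's inequality, the expected maximum of the exponent over these sets is at most $k\ln n\le k\ell$. Therefore
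$$\eta\max_{|S|\le k}|R_H(S)|\le\mathbb E_Z|R_H(\hat S)\cap Z|\le(\mathrm e-1)\eta\,\mathbb E_Z|R_H(\hat S)|+k\ell.$$
Average over the edge states, and use (6) and $k\ell/\eta=k\lambda\beta$:
$$\mathrm{OPT}^H_{\rm cl}(k)\le k\lambda\big[(\mathrm e-1)(1+\sqrt2\beta)+\beta\big]\le(3.44+6.87\beta)\,\mathrm{OPT}(k).$$
Finally, $\log_2n+3\le1+1.45\beta$. Lemmas 7 and 8 give the factor $4.44+8.32\beta\le11\beta$. ∎

### 4.6 An Inequality for Monotone Functions

Lemma 3 makes no use of the graph, so it applies beyond IM. Say that a function $f$ of the edge states has *increments at most $\lambda$* if some decision tree determines $f$ and satisfies
$$\big|\mathbb E[f\mid\phi_e^1]-\mathbb E[f\mid\phi_e^0]\big|\le\lambda$$
whenever it queries $e$ after seeing $\phi$.

**Theorem 3.** Let $f_1,\dots,f_N$ be nondecreasing functions with increments at most $\lambda>0$, possibly along different trees. Let $\phi$ be the final realization of any probing strategy of weight $m$. Then
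$$\mathbb E\max_i\big(\mathbb E[f_i\mid\phi]-\mathbb Ef_i\big)\le\lambda\sqrt{2m\ln N}.$$

*Proof.* Fix $\theta>0$ and $t=\theta\lambda$. The function $g_i(\psi):=\theta(\mathbb E[f_i\mid\psi]-\mathbb Ef_i)$ is regular. Let $u_i=U[g_i]$. At a leaf of the tree for $f_i$, the function $g_i$ is constant on all extensions, so $u_i=\exp g_i$ there. Lemma 3 carries the bound $u_i\le\exp g_i$ up the tree, and hence $u_i(\phi_\emptyset)\le1$.

The sum $w=\sum_iu_i$ is superharmonic. By Lemma 2, probing $e$ raises $\ln w$ by at most $p_eq_et^2/2$ in expectation under the true probabilities. Thus
$$\mathbb E\max_ig_i(\phi)\le\mathbb E\ln w(\phi)\le\ln N+m\theta^2\lambda^2/2.$$
Divide by $\theta$ and optimize. ∎

**Remark 4.** Monotonicity is necessary. Place an independent uniform sign $x_v$ at each vertex of a complete binary tree of depth $d$. At a leaf, let $s_v=x_v$. At an internal vertex with children $v^+$ and $v^-$, let $s_v=s_{v^+}$ if $x_v=1$ and $s_v=s_{v^-}$ otherwise. The function
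$$f=\sum_{v\text{ internal}}x_v\,(s_{v^+}-s_{v^-})/2$$
has mean zero and has increments at most 2 in bottom-up order. On the other hand, $d+1$ top-down probes determine $s_{\rm root}$, and each internal level contributes $1/2$ to $\mathbb E[s_{\rm root}f]$. For the pair $f,-f$, the left side of Theorem 3 is then at least $d/2$.

## 5 Lower Bounds

### 5.1 A Critical Layered Network

**Definition 11 (Network $G_{k,T}$).** For an integer $T\ge1$, let $M:=550kT^2$. The network has layers $0,\dots,2T-1$. Layer 0 has $kT$ *roots*, divided into $k$ groups of size $T$. Every other layer has two halves of $M$ nodes each. Each node outside the last layer has one edge into each half of the next layer. The heads are chosen independently and uniformly, and we call this choice the *wiring*. All edges have probability $1/2$.

The network has at most $2200kT^3$ nodes. From any node, the expected number of live paths of each length is at most one. Hence $\chi\le2T$ for every wiring.

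The *forward search* probes the out-edges of all nodes found to be reachable from the roots, and stops early after $2M$ probes. It then seeds $k$ roots that maximize the number of nodes known to be reached.

**Lemma 9.** Averaged over the wiring, the forward search has value at least $kT^2/110$.

*Proof.* We couple the network with a forest whose individuals are labeled by nodes. Generation 0 consists of the roots. Among the individuals with label $x$, the first uses the heads and states of the two out-edges of $x$, and the others use independent copies. Each live edge produces a child labeled by its head.

The forest consists of $kT$ independent Galton–Watson trees with offspring law $\mathrm{Bin}(2,1/2)$, cut at generation $2T-1$. Given its shape, including the half assigned to each child, the non-root labels are independent and uniform in their halves. Let $N$ be the total number of individuals. Every node reachable from the roots is a label, so the search finishes if $N\le M$.

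Call an individual *good* if neither it nor any of its ancestors shares a label with another individual. Good individuals have distinct labels, and each such label is reachable from the corresponding root. Given the shape, a union bound shows that an individual is good with probability at least $1-N/M$.

Let $Y_j$ count the individuals of tree $j$ in generations $T,\dots,2T-1$. Let $D_j$ be the event that no other tree in the group of $j$ reaches generation $T$. Each group has at most one $j$ for which $Y_j>0$ and $D_j$ holds. These roots form a feasible seed set, so the value is at least
$$\sum_j\mathbb E\big[\mathbf 1_{D_j}Y_j\,(1-N/M)_+\big]\ge\sum_j\Big(\Pr[D_j]\,\mathbb EY_j-\frac{\mathbb E[Y_jN]}{M}\Big).\tag{7}$$

The generation sizes $Z_i$ of one tree satisfy $\mathbb EZ_i=1$ and $\mathbb E[Z_iZ_{i'}]=1+\min\{i,i'\}/2\le3T/2$. Hence $\mathbb EY_j=T$ and
$$\mathbb E[Y_jN]\le3T^3+T\cdot kT\cdot2T\le5kT^3.$$
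The survival probabilities $s_i=\Pr[Z_i>0]$ satisfy $s_{i+1}=s_i-s_i^2/4$. Thus $1/s_{i+1}\ge1/s_i+1/4$, and $s_T\le4/(T+4)$. It follows that
$$\Pr[D_j]\ge(1+4/T)^{-T}\ge\mathrm e^{-4}>1/55.$$
Expression (7) is therefore at least $kT\,(T/55-T/110)=kT^2/110$. ∎

### 5.2 Tightness

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For all $n$, $k$ and $b$, some acyclic network on $n$ nodes, with out-degree at most 2 and all probabilities $1/2$, satisfies
$$\mathrm{OPT}_{\rm pr}(k,b)\ge c\,\rho\cdot\mathrm{OPT}_{\rm fa}(k,0).$$

*Proof.* Let $T$ be the largest integer with $1100kT^2\le b$ and $2200kT^3\le n$. If $T=0$, then $\rho$ is bounded by a constant and a graph without edges suffices. Otherwise $T=\Theta(\rho)$. Fix a wiring of $G_{k,T}$ that attains the bound of Lemma 9, and pad it with isolated nodes. Lemma 4 gives $\mathrm{OPT}_{\rm fa}(k,0)\le2kT$, so the ratio is at least $T/220$. ∎

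The next result shows that the square-root law must depend on $n$.

**Theorem 5.** For all integers $2\le r\le T$ and $b=1101rT^2$, there is a network with $\ln n=O(r\ln b)$ and
$$\frac{\mathrm{OPT}_{\rm pr}(1,b)}{\mathrm{OPT}(1)}=\Omega(\sqrt{br})=\Omega\Big(\sqrt{\frac{b\ln n}{\ln b}}\Big).$$
For $r=T$, the ratio is $\Omega(b^{2/3})$.

*Proof.* Take a wiring of $G_{r,T}$ that attains the bound of Lemma 9. Give each root $r$ new in-neighbors, called gates, joined to it by edges of probability $1/r$. For each set of at most $r$ gates, add a selector node with edges of probability 1 to those gates. Then $\ln n=O(r\ln b)$ and $\chi\le1+r+2T\le4T$.

Use the forward search to choose $r$ roots, without seeding them. Then probe their $r^2$ gate edges. Each chosen root has a live gate edge with probability at least $1-1/\mathrm e$, independently of the layered network. Seed a selector that contains one such gate for each chosen root that has one. The value is at least $(1-1/\mathrm e)rT^2/110$, so the ratio is $\Omega(rT)$. ∎

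### 5.3 Computational Hardness

Now let the feedback model be part of the input, given as a polynomial-time procedure. Such a model can hide its information behind a hard problem, in the spirit of the hardness results in [3].

**Theorem 6.** Let $h(x)=o(x)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy is within a factor $h(\rho)$ of the best policy for all instances and all feedback models with $b$ outside observations.

*Proof.* Take a Boolean formula with $r$ variables, where $r$ is large. Let $T=r$ and $k=2r$. Draw $G_{r,T}$ and add one isolated node for each literal. The feedback reveals nothing until the seeded literals form a satisfying assignment. At that moment it reveals the probes of the forward search. Thus $b=1100rT^2$ and $\rho=\Theta(T)$.

Suppose that the formula is satisfiable. A policy can spend $r$ seeds on an assignment and $r$ seeds on roots. Values are at most $n$, so Lemma 9 shows that the optimum is at least $rT^2/220$ with probability at least $rT^2/(220n)$ over the wiring. On such a wiring and for large $r$, an $h(\rho)$-approximate policy has value at least $8rT$.

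Let $\delta$ be the probability that this policy triggers the feedback. Seeds placed before the trigger are independent of the edge states. The value is therefore at most $k\chi+\delta n\le4rT+\delta n$, which gives $\delta\ge1/n$. Polynomially many independent simulations then find a satisfying assignment with high probability. ∎

## 6 Future Work

**Efficient Probing.** Theorem 6 uses a specially designed feedback model and does not cover Flexible Observation. For that problem, Theorem 4 shows only that our ratio is nearly optimal among policies that do not probe. It remains open whether a polynomial-time policy can use its probes to obtain a polylogarithmic ratio.

**Logarithmic Factors.** For $k=1$, Theorems 1(c) and 5 differ by a factor $\sqrt{\log b}$ in the range that Theorem 5 covers. For the clairvoyant ratio, a factor $\log^{2/3}n$ separates the two bounds.

**Other Diffusion Models.** Lemma 3 uses both independence and monotonicity of the edge states. Our proofs do not cover the Linear Threshold model, in which the edges entering a node are dependent.

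## 7 Conclusion

We have determined, up to logarithmic factors, the value of observations made outside the cascade in the IC model. It grows as the square root of the number of probes per seed, and it saturates at the cube root of the number of nodes per seed. The same quantity governs the greedy policy under general feedback models. The upper bounds rest on one exchange lemma, which lets an arbitrary probing strategy be analyzed in the order of the diffusion.

## Supplementary Material: Missing Proofs

### Proof of Lemma 2

We drop the subscript $e$. The case $p=1$ is trivial. For $p<1$, Jensen's inequality with weights $p$ and $q$ gives
$$\tilde p\exp(x_1)+\tilde q\exp(x_0)\ge\exp\big(px_1+qx_0-D(t)\big),$$
where
$$D(t)=p\ln\frac p{\tilde p}+q\ln\frac q{\tilde q}=pqt+q\ln\frac{q}{1-p\exp(-qt)}.$$
We have $D(0)=0$ and
$$D'(t)=pq\,\frac{1-\exp(-qt)}{1-p\exp(-qt)}\le pq\,\frac{qt}{q}=pqt.$$
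Hence $D(t)\le pqt^2/2$. ∎

### Proof of Lemma 5

We prove both conditions at $(S,\phi)$ by induction on the height. Let $e$ be unknown. Since $A(S,\phi_e^1)\supseteq A(S,\phi_e^0)=A(S,\phi)$, every other unknown edge $f$ satisfies
$$c_f(S,\phi_e^1)\le c_f(S,\phi_e^0)=c_f(S,\phi).\tag{8}$$

For the first condition, compare (5) at $\phi_e^0$ and $\phi_e^1$ term by term. The stopping terms are ordered because reachability is monotone. The seeding terms are ordered by induction. The revealing terms are ordered by induction and (8).

For the second condition, we show that each term of (5) at $\phi$ is at most $p_eW(S,\phi_e^1)+q_eW(S,\phi_e^0)$. For the term that reveals $e$, this holds because $c_e\ge0$. Every other term is at most the $(p_e,q_e)$-average of the corresponding terms at $\phi_e^1$ and $\phi_e^0$. For stopping this is an equality. For seeding it is the induction hypothesis at $(S+v,\phi)$. For revealing $f\ne e$, it follows from (8) and the induction hypothesis at $(S,\phi_f^1)$ and $(S,\phi_f^0)$. ∎

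### Proof of Lemma 7

Condition on the history of the auxiliary process. All edges with tails in $A$ are known, and no live edge leaves $A$. The remaining edges keep their prior distribution. For every $S$ we therefore have
$$R(S)\setminus A=R_H(S\setminus A).$$
This gives the clairvoyant bound.

Now run any $(k,b)$-policy with Full Adoption feedback on the same edge states, with independent coins. Given the auxiliary history, it can be simulated on $H$. The simulator reads the edges with tails in $A$ from that history and samples the edges from $H$ to $A$ privately. It makes the policy's probes that lie in $H$ and places the policy's seeds that lie in $H$. By the identity above, Full Adoption feedback in $H$ supplies all other observations. The simulator is a $(k,b)$-policy on $H$, so the conditional expectation of $|R(S)\setminus A|$ is at most $\mathrm{OPT}^H_{\rm fa}(k,b)$. ∎

### Proof of Lemma 8

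The argument is that of [7]. Let $\tau=\mathrm{OPT}(k)/k$, and call a node $v$ of the current residual instance $H$ *heavy* if $\sigma_H(\{v\})>2\tau$. While a heavy node exists, seed an optimal set $B$ of at most $k$ nodes in $H$ and remove its cascade. Each round activates at most $\mathrm{OPT}(k)$ nodes in conditional expectation.

Let $H'$ be the next residual instance, and give removed nodes influence zero. By (1) applied in $H$,
$$\mathbb E\big[\sigma_{H'}(\{v\})\mid H\big]=\sigma_H(B+v)-\sigma_H(B)\le\tau.$$
By Markov's inequality, a heavy node stays heavy with probability at most $1/2$. No other node becomes heavy, since deleting nodes cannot increase influence. The probability that more than $j$ rounds occur is thus at most $n2^{-j}$. The expected number of rounds is at most $\sum_{j\ge0}\min\{1,n2^{-j}\}\le\log_2n+3$. ∎

### The Greedy Bound in Corollary 1

The argument is that of [8]. Let $S^*$ attain $\mathrm{OPT}(k)$. Let $S_j$ be the first $j$ greedy seeds under the given feedback, and let $F_j=\mathbb E|R(S_j)|$. For all edge states,
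$$|R(S^*)|\le|R(S_j)|+\sum_{v\in S^*}|R(\{v\})\setminus R(S_j)|.$$
Given the observations made before seed $j+1$, the conditional expectation of each summand is at most that of the gain of the greedy choice. Hence $\mathrm{OPT}(k)\le F_j+k(F_{j+1}-F_j)$. Iterating gives $F_k\ge(1-1/\mathrm e)\,\mathrm{OPT}(k)$. ∎
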